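\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,lmodern,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{hyp}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

\title{A Short Proof of Exact Group Recovery\\ in Grouped Fixed Effects Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper gives a short, self-contained proof that the triad pairwise-differencing estimator of \citet{Mugnier} recovers every group membership, and the number of groups, with probability approaching one. The proof bounds a single maximal error, from which correct clustering follows deterministically, and uses Azuma's inequality in place of a Fuk--Nagaev inequality for mixing sequences. It keeps the original generality in growth rates, dependence, tails, thresholds, and linkage functions. The statement as printed needs a correction: it omits an orthogonality condition and a second-moment bound on the covariates, and it is false if either is left out. I prove it with the first condition and a weakened form of the second. Under the printed first-moment bound, I determine exactly the rates for which the conclusion holds.
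\end{abstract}

\section{Introduction}

Let $N$ units be followed over $T$ periods, with outcomes generated by
\begin{equation}\label{eq:model}
y_{it}=x_{it}'\beta^0+\alpha^0_{g_i^0t}+v_{it},\qquad
\E[v_{it}]=\E[\alpha^0_{g_i^0t}v_{it}]=0,\quad \E[x_{it}v_{it}]=0.
\end{equation}
Only $y_{it}\in\R$ and $x_{it}\in\R^K$ are observed. The slope $\beta^0$, the memberships $g_i^0\in\{1,\ldots,G^0\}$, the group-time effects $\alpha^0_{gt}$, and the number of groups $G^0$ are unknown. Memberships and effects may be random.

\citet{Mugnier} estimates this model by clustering the residuals from a preliminary slope estimate. His main result, Proposition~3.1, states that the clusters equal the true groups with probability approaching one, even if $N$ grows like a large power of $T$. The final regression then coincides with the one that knows the groups.

The original proof, which is the only one I am aware of, bounds the probabilities of a false match and of a false separation in two separate calculations. Each has its own expansion and its own list of exceptional events. Both invoke Lemma~B.5 of \citet{BM}, which rests on the Fuk--Nagaev inequality for mixing sequences of \citet[Theorem~6.2]{Rio}. The second also has to reopen the proof of that lemma, because the clustering threshold tends to zero.

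This paper simplifies the argument in two ways. First, both types of error are governed by one quantity, the largest error in a triad comparison, and one identity bounds it. The rest is deterministic and involves no tuning of constants. Second, the Fuk--Nagaev inequality is unnecessary. The threshold exceeds $T^{-1/2}$ by a power of $T$, so a crude reduction to bounded martingale differences suffices. The whole proof, including the concentration bound, is Appendix~\ref{sec:proofmain}. It uses no result from the three works just cited.

The literal statement cannot be proved, because two hypotheses are missing from it. The original proof treats certain products of errors and group effects as centered, which \eqref{eq:model} does not guarantee. It also bounds time averages of products by products of time averages, at a point where the Cauchy--Schwarz inequality requires second moments of the covariates. An earlier arXiv version of the paper did assume such second moments. I state both requirements in Assumption~\ref{as:new}, the second in a form weaker than the earlier one, and show by counterexamples that neither can be dropped. No other hypothesis of the proposition is strengthened.

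\paragraph{Related Literature.}
Apart from \citet{Mugnier}, the closest work concerns the clustering of variables. The triad distance is a sample version of the covariance difference of \citet{Bunea}, who prove exact recovery by thresholding a normalized form of it. \citet{Lee} combine it with complete linkage. The plan of comparing a uniform estimation error with a separation gap is familiar from that literature. Those results assume independent and identically distributed observations and involve no regression step, so they do not cover the present setting. The separation inequality \eqref{eq:gap} below appears in Section~2.2 of \citet{Mugnier}, who refers to \citet{Zeleneev}. Its population version is in Equation~(1.8) of \citet{Bunea}.

The concentration technique is also known. Truncating, conditioning on the distant past, and applying the inequality of \citet{Hoeffding} and \citet{Azuma} is the idea behind the triplex inequality of \citet{Jiang}. \citet{AD} use interleaved martingales in the same way as below, and \eqref{eq:mix} is a form of the covariance inequality of \citet{Ibragimov}. My contribution is to reduce the theorem to these elementary steps and to correct its hypotheses.

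\medskip
Section~\ref{sec:est} recalls the estimator, Section~\ref{sec:large} states the results, and Section~\ref{sec:conc} concludes. Appendix~\ref{sec:proofs} contains the proofs and Appendix~\ref{sec:examples} further counterexamples.

\paragraph{Notation.}
For $u,w\in\R^T$, put $\ip uw\equiv T^{-1}\sum_{t=1}^Tu_tw_t$. Dropping a time index gives the corresponding vector, as in $v_i\equiv(v_{i1},\ldots,v_{iT})'$. Limits are taken along a sequence of sample sizes with $\min(N,T)\to\infty$ and with $K$ and $G^0$ fixed. For possibly random $c_{NT}$, $Z=o_p(c_{NT})$ means $Z/c_{NT}\pto0$. A sequence $\{z_t\}_t$ is \emph{strongly mixing at rate} $\tau$ if $|\Cov(\mathbf 1_A,\mathbf 1_B)|\le\tau(\ell)$ for all $t,\ell\ge1$, $A\in\sigma(z_s:s\le t)$, and $B\in\sigma(z_s:s\ge t+\ell)$.

\section{Three-step estimation}\label{sec:est}

Take a threshold $c_{NT}\ge0$, which may depend on the data, and a function $\mathtt{linkage}(A,B)$ of two disjoint nonempty sets of units. The triad pairwise-differencing estimator of \citet{Mugnier} has three steps.
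\begin{enumerate}
\item {\scshape Preliminary Slope:} Compute an estimator $\widehat\beta^1$ and the residuals $\widehat v_{it}\equiv y_{it}-x_{it}'\widehat\beta^1$.
\item {\scshape Clustering:} For $i\ne j$, compute
\[
\widehat d(i,j)\equiv\max_{k\notin\{i,j\}}\bigl|\ip{\widehat v_i-\widehat v_j}{\widehat v_k}\bigr|.
\]
Begin with one cluster per unit. As long as some pair of clusters has linkage at most $c_{NT}$, merge a pair with the smallest linkage. Call $\widehat G$ the final number of clusters and $\widehat g_i$ the cluster of unit $i$.
\item {\scshape Projection:} Obtain $\widehat\beta$ and $\widehat\alpha_{gt}$ by least squares of $y_{it}$ on $x_{it}$ and a full set of cluster-by-period dummies.\footnote{\citet{Mugnier} also allows constraints on the coefficients, but derives the limit distribution from the unconstrained regression. This step plays no role in Proposition~\ref{prop:main}.}
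\end{enumerate}

\section{Large-sample properties}\label{sec:large}

\subsection{Consistency of estimated group memberships}

The first four assumptions are those of \citet{Mugnier}, with the same numbers.

\begin{hyp}\label{as:rate}
There is a nonrandom $r_{NT}\to0$ with $\|\widehat\beta^1-\beta^0\|=O_p(r_{NT})$.
\end{hyp}

\begin{hyp}\label{as:link}
Almost surely, $\mathtt{linkage}(A,B)$ lies between the minimum and the maximum of $\widehat d(i,j)$ over $i\in A$ and $j\in B$.
\end{hyp}

\begin{hyp}\label{as:tune}
For some $C,\nu>0$ and $\kappa\in(0,1/2)$:
\begin{enumerate}[label=(\alph*),nosep]
\item $N/T^\nu\to0$.
\item $c_{NT}\pto0$, $r_{NT}=o_p(c_{NT})$, and $\Pr(c_{NT}\ge CT^{-\kappa})\to1$.
\end{enumerate}
\end{hyp}

\begin{hyp}\label{as:dgp}
For some $a,b,c,d_1,d_2,M>0$ and some $\tau(\ell)\le\exp(-a\ell^{d_1})$:
\begin{enumerate}[label=(\alph*),nosep]
\item All $\alpha^0_{gt}$ lie in a fixed compact set.
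\item $\Pr(|v_{it}|>s)\le\exp(1-(s/b)^{d_2})$ for all $i$, $t$, and $s>0$.
\item For $g\ne h$, $\ip{\alpha^0_g-\alpha^0_h}{\alpha^0_g-\alpha^0_h}\pto c_{g,h}\ge c$.
\item For distinct units $i,j,k$ and any groups $g,h$, $\E[v_{it}v_{jt}]=0$, and each of $\{v_{it}\}_t$, $\{\alpha^0_{gt}-\alpha^0_{ht}\}_t$,
\begin{equation}\label{eq:three}
\{(v_{it}-v_{jt})v_{kt}\}_t,\qquad
\{(v_{it}-v_{jt})\alpha^0_{gt}\}_t,\qquad
\{(\alpha^0_{gt}-\alpha^0_{ht})v_{kt}\}_t
\end{equation}
is strongly mixing at rate $\tau$.
\item With probability approaching one, every group has two or more members.
\item $\max_i\Pr\bigl(T^{-1}\sum_t\|x_{it}\|\ge M\bigr)=o(T^{-\delta})$ for every $\delta>0$.
\end{enumerate}
\end{hyp}

By Assumptions~\ref{as:tune}(a) and~\ref{as:dgp}(f) and the union bound,
\begin{equation}\label{eq:first}
\Pr\Bigl(\max_i\frac1T\sum_t\|x_{it}\|<M\Bigr)\to1.
\end{equation}
The next assumption is the correction. Let $m_{NT}\equiv\max_iT^{-1}\sum_t\|x_{it}\|^2$.

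\begin{hyp}\label{as:new}~
\begin{enumerate}[label=(\alph*),nosep]
\item The last two sequences in \eqref{eq:three} have mean zero.
\item $r_{NT}m_{NT}^{1/q}+r_{NT}^2m_{NT}=o_p(c_{NT})$ for some fixed $q\in[2,\infty)$.
\end{enumerate}
\end{hyp}

Part (a) is the centering used in the original proof. It holds if $\E[\alpha^0_{gt}v_{it}]=0$ for every group $g$, and so is automatic when the effects are nonrandom. Given Assumptions~\ref{as:rate}--\ref{as:dgp}, part (b) holds in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item \emph{Bounded second moments: $m_{NT}=O_p(1)$.} Then (b) follows from $r_{NT}=o_p(c_{NT})$, with no further restriction on rates. This case covers Assumption~\ref{as:dgp}(f) with $\|x_{it}\|^2$ in place of $\|x_{it}\|$, which is Assumption~3(f) of the earlier arXiv version.
\item \emph{Fast preliminary estimator: $Tr_{NT}^2=o_p(c_{NT})$.} By \eqref{eq:first}, $m_{NT}\le M^2T$ with probability approaching one. Since $2r_{NT}T^{1/4}\le Tr_{NT}^2+T^{-1/2}=o_p(c_{NT})$, part (b) holds with $q=4$, with no further restriction on the covariates.
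\end{enumerate}

\begin{prop}[Exact Recovery]\label{prop:main}
Under Assumptions~\ref{as:rate}--\ref{as:new}, the estimated partition equals the true one with probability approaching one. Thus, after relabelling the clusters,
\[
\max_{1\le i\le N}|\widehat g_i-g_i^0|\pto0\qquad\text{and}\qquad\widehat G-G^0\pto0.
\]
\end{prop}

The proof uses less than is assumed. It suffices that each moment of $v_{it}$ be uniformly bounded and that $\tau$ decay faster than every power. The mixing of $\{\alpha^0_{gt}-\alpha^0_{ht}\}_t$ is never used.

\subsection{Asymptotic distribution}

Let $N_g$ be the size of group $g$, let $\overline x_{gt}$ and $\overline v_{gt}$ be averages over its members, and put $\dot x_{it}\equiv x_{it}-\overline x_{g_i^0t}$. The following conditions are part of Assumption~5 of \citet{Mugnier}.

\begin{hyp}\label{as:an}~
\begin{enumerate}[label=(\alph*),nosep]
\item $(NT)^{-1}\sum_{i,t}\dot x_{it}\dot x_{it}'\pto\Sigma_\beta$, a positive definite matrix, and $(NT)^{-1/2}\sum_{i,t}\dot x_{it}v_{it}\dto\mathcal N(0,\Omega_\beta)$.
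\item For all $g$ and $t$, $N_g/N\pto\pi_g>0$ and $N^{-1/2}N_g\overline v_{gt}\dto\mathcal N(0,\omega_{gt})$.
\end{enumerate}
\end{hyp}

\begin{cor}[Asymptotic Normality]\label{cor:an}
Under Assumptions~\ref{as:rate}--\ref{as:an},
\[
\sqrt{NT}(\widehat\beta-\beta^0)\dto\mathcal N\bigl(0,\Sigma_\beta^{-1}\Omega_\beta\Sigma_\beta^{-1}\bigr).
\]
Moreover, for each $(g,t)$ such that $\overline x_{gt}=o_p(\sqrt T)$,
\[
\sqrt N(\widehat\alpha_{gt}-\alpha^0_{gt})\dto\mathcal N\bigl(0,\omega_{gt}/\pi_g^2\bigr).
\]
\end{cor}

The condition on $\overline x_{gt}$ holds if $\E\|x_{it}\|$ is uniformly bounded. It is absent from the original Corollary~3.2, but Example~4 in Appendix~\ref{sec:examples} shows that it cannot be omitted.

\subsection{Role of the additional conditions}

If nothing beyond the printed first-moment bound is known about the covariates, case (ii) above is the whole range of rates in which the theorem is true.

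\begin{prop}[Sharp Rate Under First Moments]\label{prop:sharp}
Fix nonrandom sequences $r_{NT}$ and $c_{NT}$ satisfying Assumption~\ref{as:tune}, and a linkage satisfying Assumption~\ref{as:link}. The conclusion of Proposition~\ref{prop:main} holds for all models and preliminary estimators satisfying Assumptions~\ref{as:rate}, \ref{as:dgp}, and~\ref{as:new}(a) if and only if $Tr_{NT}^2/c_{NT}\to0$.
\end{prop}

Example~1 in Appendix~\ref{sec:examples} shows that the failure also occurs with the nuclear-norm regularized first step used by \citet{Mugnier}. Example~2 shows that Assumption~\ref{as:new}(a) cannot be dropped. Example~3 shows that the corollary also fails without Assumption~\ref{as:new}(b).

\section{Conclusion}\label{sec:conc}

Exact recovery by triad pairwise differencing follows from one fact: every triad comparison is estimated with an error below the threshold. That fact needs only H\"older's inequality and concentration for bounded martingale differences. The same argument shows which hypotheses are needed. The errors must be orthogonal to the effects of other groups, and the covariates must not have spikes large enough to magnify the first-step error.

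\appendix
\bigskip
\begin{center}\Large\bf Appendix\end{center}

\section{Proofs of the results}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:main}}\label{sec:proofmain}

Recall Azuma's inequality: a sum $S$ of at most $n$ martingale differences, each bounded in absolute value by $H$, satisfies $\Pr(|S|>s)\le2\exp(-s^2/(2nH^2))$ for $s>0$.\footnote{By convexity, each difference $D$ satisfies $\E[e^{\lambda D}\mid\text{past}]\le\cosh(\lambda H)\le e^{\lambda^2H^2/2}$. Hence $\E[e^{\pm\lambda S}]\le e^{n\lambda^2H^2/2}$. Apply Markov's inequality with $\lambda=s/(nH^2)$.}

\begin{lem}\label{lem:conc}
For each $(N,T)$, let $\mathcal Z$ be a family of mean-zero sequences $z=\{z_t\}_{t\le T}$, each strongly mixing at the rate $\tau$ of Assumption~\ref{as:dgp}. Suppose that $|\mathcal Z|$ is bounded by a polynomial in $T$ and that, for every $p\ge1$, $\E|z_t|^p\le C_p$ with $C_p$ independent of $z,t,N,T$. Then, for every $\kappa\in(0,1/2)$,
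\[
\max_{z\in\mathcal Z}\Bigl|\frac1T\sum_{t=1}^Tz_t\Bigr|=o_p(T^{-\kappa}).
\]
\end{lem}

\noindent{\bf Proof of Lemma~\ref{lem:conc}.}
Call a quantity \emph{negligible} if it is $O(T^{-\delta})$ for every $\delta>0$, uniformly in $z$ and $t$. Put $L\equiv\lceil T^{(1-2\kappa)/4}\rceil$ and $\mathcal F_t\equiv\sigma(z_1,\ldots,z_t)$, which is trivial for $t\le0$. Write
\[
z_t=(z_t-w_t)+\mu_t+(w_t-\mu_t),\qquad
w_t\equiv z_t\ind{|z_t|\le L},\quad \mu_t\equiv\E[w_t\mid\mathcal F_{t-L}].
\]
Fix $\eps>0$. By the union bound, it suffices to show that each of the three parts has a time average exceeding $\eps T^{-\kappa}$ in absolute value with negligible probability.

Since $\E|z_t-w_t|\le C_pL^{1-p}$ for every $p$, this expectation is negligible. So is $|\E w_t|$, because $\E z_t=0$. Next, the event $A\equiv\{\mu_t>\E w_t\}$ belongs to $\mathcal F_{t-L}$, and therefore
\begin{equation}\label{eq:mix}
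\E|\mu_t-\E w_t|=2\,\Cov(\mathbf 1_A,w_t)
=2\int_{-L}^L\Cov\bigl(\mathbf 1_A,\ind{w_t>s}\bigr)\,ds\le4L\tau(L).
\end{equation}
Thus $\E|\mu_t|$ is negligible too, and Markov's inequality settles the first two parts.

Along each residue class of $t$ modulo $L$, the variables $w_t-\mu_t$ are martingale differences bounded by $2L$, and there are at most $2T/L$ of them. Azuma's inequality with $s=\eps T^{1-\kappa}/L$, applied to each of the $L$ classes, gives
\[
\Pr\Bigl(\Bigl|\sum_{t=1}^T(w_t-\mu_t)\Bigr|>\eps T^{1-\kappa}\Bigr)
\le2L\exp\Bigl(-\frac{\eps^2T^{1-2\kappa}}{16L^3}\Bigr).
\]
This is negligible because $T^{1-2\kappa}/L^3\sim L$, which grows as a power of $T$.\hfill$\square$

\medskip
To prove the proposition, put $f_i\equiv\alpha^0_{g_i^0}\in\R^T$ and
\[
\Delta\equiv\max_{i,j,k\text{ distinct}}
\bigl|\ip{\widehat v_i-\widehat v_j}{\widehat v_k}-\ip{f_i-f_j}{f_k}\bigr|.
\]

\noindent 1. \emph{The error $\Delta$ is $o_p(c_{NT})$.}
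Write $\widehat v_i=u_i+e_i$, where $u_i\equiv f_i+v_i$ and $e_{it}\equiv x_{it}'(\beta^0-\widehat\beta^1)$. The difference inside the absolute value equals
\begin{align}
&\ip{v_i-v_j}{v_k}+\ip{v_i-v_j}{f_k}+\ip{f_i-f_j}{v_k}\label{eq:noise}\\
&\qquad+\ip{e_i-e_j}{u_k}+\ip{u_i-u_j}{e_k}+\ip{e_i-e_j}{e_k}.\label{eq:slope}
\end{align}
Whatever the realized memberships, each term of \eqref{eq:noise} is the time average of one of the $O(N^3)=O(T^{3\nu})$ sequences in \eqref{eq:three}. These are centered and mixing by Assumptions~\ref{as:dgp}(d) and~\ref{as:new}(a), and have uniformly bounded moments of each order by Assumptions~\ref{as:dgp}(a)--(b). By Lemma~\ref{lem:conc}, \eqref{eq:noise} is $o_p(T^{-\kappa})$ uniformly in $i,j,k$, and hence $o_p(c_{NT})$ by Assumption~\ref{as:tune}(b).

For \eqref{eq:slope}, H\"older's inequality gives, for any two units $i$ and $k$,
\begin{align*}
|\ip{e_i}{e_k}|&\le\|\widehat\beta^1-\beta^0\|^2\,m_{NT},\\
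|\ip{e_i}{u_k}|&\le\|\widehat\beta^1-\beta^0\|\,m_{NT}^{1/q}
\Bigl(\frac1T\sum_t\|x_{it}\|\Bigr)^{1-2/q}\Bigl(\frac1T\sum_t|u_{kt}|^q\Bigr)^{1/q}.
\end{align*}
The first average is uniformly $O_p(1)$ by \eqref{eq:first}. So is the second, by the boundedness of $f_{kt}$ and Lemma~\ref{lem:conc} applied to $\{|v_{kt}|^q-\E|v_{kt}|^q\}_t$. By Assumptions~\ref{as:rate} and~\ref{as:new}(b), \eqref{eq:slope} is uniformly $o_p(c_{NT})$.

\medskip
\noindent 2. \emph{A small $\Delta$ forces exact recovery.}
By Step~1, Assumptions~\ref{as:dgp}(c) and~\ref{as:dgp}(e), and $c_{NT}\pto0$, the following event has probability approaching one: $\Delta\le c_{NT}$, every group has at least two members, and $\ip{f_i-f_j}{f_i-f_j}>4c_{NT}$ whenever $g_i^0\ne g_j^0$. Work on this event.

If $g_i^0=g_j^0$, then $f_i=f_j$ and $\widehat d(i,j)\le\Delta\le c_{NT}$. If not, take $k\ne i$ in the group of $i$ and $l\ne j$ in the group of $j$. Both lie outside $\{i,j\}$, so
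\begin{equation}\label{eq:gap}
2\widehat d(i,j)\ge\ip{\widehat v_i-\widehat v_j}{\widehat v_k-\widehat v_l}
\ge\ip{f_i-f_j}{f_i-f_j}-2\Delta>2c_{NT}.
\end{equation}
By Assumption~\ref{as:link}, two clusters that each lie within a true group therefore have linkage at most $c_{NT}$ exactly when they lie within the same group. Starting from singletons, the algorithm never mixes two groups, and it cannot stop while a group is split. It returns the true partition.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:an}}

With probability approaching one, the clusters are the true groups and $\sum_{i,t}\dot x_{it}\dot x_{it}'$ is invertible. The normal equations then give
\[
\widehat\beta-\beta^0=\Bigl(\sum_{i,t}\dot x_{it}\dot x_{it}'\Bigr)^{-1}\sum_{i,t}\dot x_{it}v_{it},
\qquad
\widehat\alpha_{gt}-\alpha^0_{gt}=\overline v_{gt}-\overline x_{gt}'(\widehat\beta-\beta^0).
\]
The first limit follows from Assumption~\ref{as:an}(a) and Slutsky's lemma. If $\overline x_{gt}=o_p(\sqrt T)$, it implies $\sqrt N\,\overline x_{gt}'(\widehat\beta-\beta^0)=o_p(1)$, and Assumption~\ref{as:an}(b) gives the second.\hfill$\square$

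\subsection{Proof of Proposition~\ref{prop:sharp}}\label{sec:proofsharp}

Sufficiency is Proposition~\ref{prop:main} in case (ii). Conversely, if $Tr_{NT}^2/c_{NT}\not\to0$, there is $\lambda>0$ such that $\lambda^2Tr_{NT}^2/4>c_{NT}$ along a subsequence. Take $K=G^0=1$, $\beta^0=\alpha^0_{1t}=v_{it}=0$, $\widehat\beta^1=\lambda r_{NT}$, and
\[
x_{it}=t\,\ind{i\le2\text{ and }t\text{ is a power of }2}.
\]
Since $\sum_tx_{it}<2T$, Assumptions~\ref{as:rate}, \ref{as:dgp}, and~\ref{as:new}(a) hold. For $i\le2<j$, the choice $k=3-i$ gives
\[
\widehat d(i,j)\ge\lambda^2r_{NT}^2\ip{x_1}{x_2}\ge\lambda^2Tr_{NT}^2/4,
\]
because some power of $2$ lies in $(T/2,T]$. Along the subsequence, Assumption~\ref{as:link} prevents any merger between a subset of $\{1,2\}$ and a subset of its complement. Hence $\widehat G\ge2>G^0$.\hfill$\square$

\section{Counterexamples}\label{sec:examples}

These examples justify the corrections and are not used in the proofs above. Each satisfies \eqref{eq:model} and Assumptions~\ref{as:rate}--\ref{as:dgp}, with any admissible linkage and threshold.

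\medskip
\noindent{\scshape Example 1 (Nuclear-Norm First Step):}
Take $K=G^0=1$, $T$ even, $N=T^2$, $\beta^0=v_{it}=0$, $\alpha^0_{1t}=1$, and
\[
x_{it}=1+\xi_{it},\qquad\xi_{it}\equiv(-1)^{i+t}\bigl(2+T\,\ind{i\le2,\,t\le2}\bigr).
\]
Then $T^{-1}\sum_t|x_{it}|\le5$, and $\rho^2\equiv(NT)^{-1}\sum_{i,t}\xi_{it}^2$ exceeds $4$ and tends to $4$. Let the penalty satisfy $\psi\to0$ and $\sqrt T\psi\to\infty$, as \citet{Mugnier} requires. By Lemma~1 of \citet{MW}, the nuclear-norm regularized estimator minimizes the convex function $Q(\beta)\equiv\sum_n\phi(\sigma_n)$. Here the $\sigma_n$ are the singular values of the matrix $(y_{it}-\beta x_{it})_{i,t}/\sqrt{NT}$, and $\phi(s)$ equals $s^2/2$ for $s<\psi$ and $\psi s-\psi^2/2$ otherwise.

All rows and columns of $(\xi_{it})$ sum to zero. So one singular value is $|1-\beta|$, and the squares of the others sum to $\beta^2\rho^2$. For $\psi<1/2$ and $|\beta|<\psi/\rho$, it follows that
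\[
Q(\beta)=\psi(1-\beta)-\psi^2/2+\beta^2\rho^2/2.
\]
By convexity, the unique minimizer is $\widehat\beta^1=\psi/\rho^2$, and Assumption~\ref{as:rate} holds with $r_{NT}=\psi$. For $i\le2<j$ and $k=3-i$, one has $|\ip{\xi_i}{\xi_k}|=2T+12$ and $|\ip{\xi_j}{\xi_k}|=8$. Thus
\[
\widehat d(i,j)\ge(\widehat\beta^1)^2|\ip{\xi_i-\xi_j}{\xi_k}|\ge2T\psi^2/\rho^4\to\infty,
\]
and $\Pr(\widehat G\ge2)\to1$ as in Appendix~\ref{sec:proofsharp}.

\medskip
\noindent{\scshape Example 2 (Orthogonality):}
Take $N=T$ even, $x_{it}=0$, and two nonrandom groups of equal size, with unit $1$ in group $1$. Let $\eta_t$ be independent uniform signs. Set $\alpha^0_{1t}=0$, $\alpha^0_{2t}=v_{1t}=\eta_t$, and $v_{it}=0$ for $i>1$. Of Assumptions~\ref{as:rate}--\ref{as:new}, only \ref{as:new}(a) fails. Unit $1$ has the same data as the members of group $2$. It is at distance $0$ from them and at distance $1$ from the rest of its own group, so it is misclassified whenever $c_{NT}<1$.

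\medskip
\noindent{\scshape Example 3 (Slope Coefficient):}
Take $K=G^0=1$, $\beta^0=\alpha^0_{1t}=0$, independent uniform signs $v_{it}$, and $\widehat\beta^1=r_{NT}=T^{-1/8}$. Index the units by the subsets $i\subset\{1,\ldots,T\}$ of size $1$ or $3$. Set $x_{it}=T\,\ind{t\in i}$ if $|i|=1$, and $x_{it}=\sqrt T\,\ind{t\in i}$ if $|i|=3$. Here $\overline x_{1t}=O(T^{-1/2})$ for all $t$, $(NT)^{-1}\sum_{i,t}x_{it}^2\to3$, and $\max_{i,t}x_{it}^2/(NT)\to0$. By Lindeberg's theorem, Assumption~\ref{as:an} holds with $\Sigma_\beta=\Omega_\beta=3$.

Any two units $i,j$ have a third unit $k$ with $|\ip{x_i-x_j}{x_k}|=\sqrt T$. If one of them, say $i$, has size $3$, take $k=\{t\}$ with $t\in i\setminus j$. Otherwise, take a triple that contains $i$ but not $j$. The other terms of $\ip{\widehat v_i-\widehat v_j}{\widehat v_k}$ total at most $6$ in absolute value for $T\ge9$, so all distances are at least $T^{1/4}-6$. With probability approaching one, $\widehat G=N$. The final regression then has one dummy per observation and leaves $\widehat\beta$ undetermined.

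\medskip
\noindent{\scshape Example 4 (Group-Time Effects):}
Take $K=G^0=1$, $N=T$ even, $\alpha^0_{1t}=0$, independent standard normal $v_{it}$, $\widehat\beta^1=\beta^0$, and $x_{it}=(-1)^i+\sqrt T\,\ind{t=1}$. Assumptions~\ref{as:rate}--\ref{as:an} hold, with $m_{NT}\le4$ and $\omega_{11}=\pi_1=1$, but $\overline x_{11}=\sqrt T$. On the event of exact recovery,
\[
\sqrt N(\widehat\alpha_{11}-\alpha^0_{11})=\frac1{\sqrt N}\sum_iv_{i1}-\frac1{\sqrt{NT}}\sum_{i,t}(-1)^iv_{it}.
\]
The two terms are independent standard normal variables, so the limit variance is $2$ rather than $\omega_{11}/\pi_1^2=1$.

\begin{thebibliography}{99}

\bibitem[Agarwal and Duchi(2013)]{AD}
Agarwal, A. and J.~C. Duchi (2013): ``The Generalization Ability of Online Algorithms for Dependent Data,'' \emph{IEEE Transactions on Information Theory}, 59, 573--587.

\bibitem[Azuma(1967)]{Azuma}
Azuma, K. (1967): ``Weighted Sums of Certain Dependent Random Variables,'' \emph{T\^ohoku Mathematical Journal}, 19, 357--367.

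\bibitem[Bonhomme and Manresa(2015)]{BM}
Bonhomme, S. and E. Manresa (2015): ``Grouped Patterns of Heterogeneity in Panel Data,'' \emph{Econometrica}, 83, 1147--1184.

\bibitem[Bunea et~al.(2020)]{Bunea}
Bunea, F., C. Giraud, X. Luo, M. Royer, and N. Verzelen (2020): ``Model Assisted Variable Clustering: Minimax-Optimal Recovery and Algorithms,'' \emph{Annals of Statistics}, 48, 111--137. arXiv:1508.01939.

\bibitem[Hoeffding(1963)]{Hoeffding}
Hoeffding, W. (1963): ``Probability Inequalities for Sums of Bounded Random Variables,'' \emph{Journal of the American Statistical Association}, 58, 13--30.

\bibitem[Ibragimov(1962)]{Ibragimov}
Ibragimov, I.~A. (1962): ``Some Limit Theorems for Stationary Processes,'' \emph{Theory of Probability and Its Applications}, 7, 349--382.

\bibitem[Jiang(2009)]{Jiang}
Jiang, W. (2009): ``On Uniform Deviations of General Empirical Risks with Unboundedness, Dependence, and High Dimensionality,'' \emph{Journal of Machine Learning Research}, 10, 977--996.

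\bibitem[Lee et~al.(2021)]{Lee}
Lee, I., S. Deng, and Y. Ning (2021): ``Optimal Variable Clustering for High-Dimensional Matrix Valued Data,'' arXiv:2112.12909.

\bibitem[Moon and Weidner(2019)]{MW}
Moon, H.~R. and M. Weidner (2019): ``Nuclear Norm Regularized Estimation of Panel Regression Models,'' arXiv:1810.10987.

\bibitem[Mugnier(2022)]{Mugnier}
Mugnier, M. (2022): ``A Simple and Computationally Trivial Estimator for Grouped Fixed Effects Models,'' arXiv:2203.08879. Unless stated otherwise, references are to the revised version in which Assumption~2 concerns the linkage function.

\bibitem[Rio(2000)]{Rio}
Rio, E. (2000): \emph{Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants}, Springer.

\bibitem[Zeleneev(2020)]{Zeleneev}
Zeleneev, A. (2020): ``Identification and Estimation of Network Models with Nonparametric Unobserved Heterogeneity,'' working paper.

\end{thebibliography}

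\end{document}
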